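# The Pareto Frontier of Inference-Aware Policy Optimization with Unknown Outcome Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned treatment policy is often deployed only if the data show that it beats the incumbent. Bastani, Bastani, and McLaughlin (2025) characterized the Pareto frontier between a policy's improvement and its statistical significance under three restrictions: outcome means and variances are known, the policy is fixed before test outcomes are seen, and evaluation uses an inverse propensity weighted $z$-test. We remove all three. For $N$ independent units with unknown outcome distributions, we give a convex program whose value $G(\lambda)$ is the largest $\log(1/\alpha)$ at which any procedure can certify a policy with improvement $\lambda$. The errors are $O(\sqrt N)$ in $\log(1/\alpha)$ and $O(1/\sqrt N)$ in $\lambda$. The upper bound covers procedures that choose and test a policy on the same data, and the matching procedure is valid in finite samples. A prior enters only in measuring power, and it can be learned when units share a common model. With known means and normal estimates, we recover the earlier frontier. With unknown means, the frontier can have a different shape: when effects are weak and symmetrically distributed, the tradeoff disappears.

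## 1. Introduction

Organizations increasingly use one experiment for two purposes. They learn from it which treatment to give to whom, and they rely on it to show that the resulting policy is better than current practice. The *winner's curse* puts these purposes in conflict, because a policy fitted to noisy estimates looks better on those estimates than it really is.

Bastani, Bastani, and McLaughlin (2025), henceforth BBM, proposed choosing the policy with the eventual significance test in mind. Their main result (their Theorems 2 and 3) describes the Pareto frontier between the improvement of a policy and the expected $z$-score of its inverse propensity weighting (IPW) estimate. This frontier belongs to an oracle who knows every outcome mean and variance, commits to a policy in advance, and uses one particular test. In practice, BBM split the sample and substitute estimates for the unknown moments. They leave open the effects of estimation error, other evaluation methods, and resource constraints.

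We characterize the frontier when the outcome distributions are unknown and both the policy and the test may depend on all of the data. The only requirement is that, whatever the true distributions, a policy with no improvement is certified with probability at most $\alpha$. We measure power under a prior that is independent across units. A point mass prior represents BBM's oracle.

Our main result, Theorem 3, shows that one convex program determines this frontier. For each unit, the program chooses a treatment rule and an evidence score. Its constraint forces the score to pay for any selection bias that the rule creates. The dual of the program constructs alternative outcome distributions that explain the observed data and under which every high-performing policy is worthless. These alternatives limit all procedures, including those that pool information across units.

### 1.1. Related Work

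**Policy evaluation.** Several methods correct the estimated value of a given selection rule for the winner's curse (Andrews et al. 2024, Gupta et al. 2024, Zrnic and Fithian 2024). We optimize the rule and its evaluation together. Our scores build on log-optimal e-values and the reverse information projection (Li 1999, Grünwald et al. 2024, Larsson et al. 2025), from which we take the first-order argument in Step 2 of the proof of Proposition 2. In our problem, the null hypothesis is itself chosen from the data. Using a prior for efficiency while keeping frequentist validity goes back at least to Pratt (1963). Marginal likelihood ratios like those in Section 3 also appear as compound e-values (Ignatiadis et al. 2024).

**Policy learning.** Spiess and Syrgkanis (2021) maximize the power of a held-out test. Chernozhukov et al. (2025) maximize a simultaneous lower confidence bound and prove regret guarantees. Andrews and Chen (2025), whose term *certificate* we borrow, show that it suffices to base certified decisions on confidence sets. They note that this generally does not identify an optimal procedure. Bastani, Bastani, and Chen (2026) compare the sample complexities of policy learning problems, using a notion of validity with abstention that we follow. Van Parys et al. (2021) find optimal certified decisions in the large deviations sense for a fixed model with a growing sample.

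Here the number of unknown parameters grows with the data, as in Gupta and Rusmevichientong (2021), Chen et al. (2025), and Koch et al. (2026). Those papers study the value of a decision, without the requirement that it pass a test. To our knowledge, the frontier over all valid procedures has not been characterized in this regime.

### 1.2. Contributions

We make three contributions. (1) We characterize the frontier over all valid procedures, with matching finite-sample bounds. (2) In the normal model with one treatment, we find the maximal significance in closed form and determine when it is compatible with maximal improvement. (3) We show how to approach the frontier without knowing the prior, and we extend the characterization to resource constraints. The analysis yields the following insights:

- **Known distributions:** Under BBM's normal approximation, $G(\lambda)$ is half the squared $z$-score on their frontier. Their policies are then exactly optimal, even against procedures that inspect the test data.
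- **The price of uncertainty:** In the normal model with unknown effects, the maximum of $G$ equals the oracle's average value minus the mutual information between the effects and the data.
- **The tradeoff can vanish:** Suppose the baseline is uniform, standard errors are equal, and effects are symmetrically distributed within $1.17$ standard errors of zero. Then treating every unit with a positive estimate maximizes improvement and evidence at once. A train/test split loses a constant factor in both.

## 2. General Framework

We first state the problem (Section 2.1) and introduce the convex program (Section 2.2). Section 3 analyzes the program for a single treatment, and Section 4 shows in general that it gives the frontier. Proofs not given in the text are in Appendix A.

### 2.1. Problem Formulation

There are units $n\in[N]$ and treatments $t\in\{0,\dots,K\}$. A unit may be an individual or a covariate cell containing several individuals. Unit $n$ has an unknown parameter $\theta_n$ in a compact metric space $\Theta_n$. Its vector of mean outcomes is $\mu_n(\theta_n)\in\mathbb R^{K+1}$, where $\mu_n$ is continuous. We scale outcomes so that the coordinates of this vector differ by at most one.

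Let $X_n$ denote all data on unit $n$. Given $\theta=(\theta_n)$, the $X_n$ are independent, with densities $p_n(x\mid\theta_n)>0$ that are continuous in $\theta_n$. The improvement of a policy $\pi\in(\Delta^K)^N$ over a known baseline $\pi^o$ is
$$\tau_\theta(\pi)=\frac1N\sum_n\mu_n(\theta_n)\cdot(\pi_n-\pi_n^o).$$
Each summand lies in $[-1,1]$. The baseline need not be the policy that collected the data.

**Assumption 1.** There is a constant $L$ such that, for every $n$ and $\vartheta\in\Theta_n$:

1. $\mathbb E_\vartheta[\ell_n(X_n)^2]\le L^2$, where $\ell_n(x)=\sup_{\vartheta_1,\vartheta_2}\log\frac{p_n(x\mid\vartheta_1)}{p_n(x\mid\vartheta_2)}$.
2. There is $\vartheta^-\in\Theta_n$ such that $\mu_n(\vartheta)+\mu_n(\vartheta^-)$ has equal coordinates.

The second condition says that the model allows any pattern of effects to be reversed. Both hold for cells of bounded size with randomized treatments and binary outcomes whose success probabilities range over $[\kappa,1-\kappa]$, for $\kappa>0$. They also hold for normal outcomes whose means range over a compact interval and whose unknown variances range over a compact subset of $(0,\infty)$.

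The decision-maker's knowledge is described by independent priors $\theta_n\sim H_n$. We write $\mathbb P_\theta,\mathbb E_\theta$ when the parameter is fixed, and $\mathbb P,\mathbb E$ when it is drawn from the prior. Let $m_n$ be the marginal density of $X_n$, and let $\bar\mu_n(x)=\mathbb E[\mu_n(\theta_n)\mid X_n=x]$.

**Definition 1.** A *procedure* maps $X=(X_n)$ and an independent random seed to a policy $\hat\pi$ and a decision whether to certify it. It is *valid at level $\alpha$* if
$$\mathbb P_\theta\big(\text{certify},\ \tau_\theta(\hat\pi)\le0\big)\le\alpha\qquad\text{for every }\theta.$$
Its *power at $\lambda$* is $\mathbb P(\text{certify},\ \tau_\theta(\hat\pi)\ge\lambda)$.

Validity does not involve the prior. Our goal is to determine the pairs $(\lambda,\alpha)$ for which a valid procedure can have high power.

### 2.2. Convex Optimization Framework

A *rule* $d=(d_n)$ consists of measurable maps $d_n(x)\in\Delta^K-\pi_n^o$. It gives unit $n$ the treatment probabilities $\pi_n^o+d_n(X_n)$. Its expected improvement is
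$$T(d)=\frac1N\sum_n\mathbb E[\bar\mu_n(X_n)\cdot d_n(X_n)].$$
Let $\lambda_{\max}=\max_dT(d)\le1$, and assume $\lambda_{\max}>0$.

A *certificate* $(b,d,g)$ consists of a number $b\ge0$, a rule $d$, and real-valued scores $g_n$ such that
$$\mathbb E_\vartheta\exp\{g_n(X_n)-b\,\mu_n(\vartheta)\cdot d_n(X_n)\}\le1\qquad\text{for all }n\text{ and }\vartheta\in\Theta_n.\tag{1}$$

**Proposition 1.** *For any certificate, the procedure that follows $d$ and certifies when $\sum_ng_n(X_n)\ge\log(1/\alpha)$ is valid at level $\alpha$.*

*Proof.* By independence, $\exp\{\sum_ng_n(X_n)-bN\tau_\theta(\hat\pi)\}$ has $\mathbb P_\theta$-mean at most one. It is at least $1/\alpha$ whenever the procedure certifies and $\tau_\theta(\hat\pi)\le0$. Apply Markov's inequality. ∎

We call $\sum_n\mathbb E[g_n(X_n)]$ the *evidence* of the certificate. For $\lambda\in(0,\lambda_{\max}]$, define
$$G(\lambda)=\sup\Big\{\sum_n\mathbb E[g_n(X_n)]\ :\ (b,d,g)\text{ is a certificate and }T(d)\ge\lambda\Big\}.\tag{2}$$
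This program is convex in the variables $(b,bd,g)$. The next result gives its optimality conditions. It includes a slack parameter $\varepsilon$, which is needed for the upper bound in Section 4.

**Proposition 2.** *Let $\lambda\in(0,\lambda_{\max}]$ and $\varepsilon\in[0,\lambda/2]$. There are probability measures $\nu_n$ on $\Theta_n$ and a certificate $(b,d,g)$ with $T(d)\ge\lambda$, $b\le L/(\lambda-\varepsilon)$, and*
$$g_n(x)=-\log\int\frac{p_n(x\mid\vartheta)}{m_n(x)}\,e^{-b\mu_n(\vartheta)\cdot d_n(x)}\,\nu_n(d\vartheta),\tag{3}$$
*for which the following holds. Let $\rho_n(\cdot\mid x)$ be the probability measure proportional to the measure being integrated in (3), and let $\tilde\mu_n(x)$ be the mean of $\mu_n$ under it. Define $\tilde T$ like $T$, with $\tilde\mu_n$ in place of $\bar\mu_n$. Then*
$$\tilde T(d')\le-\varepsilon\ \text{ for every rule with }T(d')\ge\lambda,\qquad b\big(\tilde T(d)+\varepsilon\big)=0.\tag{4}$$
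*When $\varepsilon=0$, this certificate attains $G(\lambda)$.*

One can read $\rho_n(\cdot\mid x)$ as a skeptic's explanation of the data $x$. By (4), the skeptic sees no benefit in any rule that the decision-maker values at $\lambda$ or more. Note also that (3) implies $|g_n|\le\ell_n+b$.

## 3. Single Treatment Setting

We begin with a case in which much of the program can be solved explicitly. Let $K=1$ and $\pi_n^o=(1/2,1/2)$. The parameter $\theta_n\in[-1,1]$ is the treatment effect, and $X_n\sim\mathcal N(\theta_n,\sigma_n^2)$ is its estimate, with $\sigma_n>0$ known. A rule is described by the change $a_n(x)\in[-1/2,1/2]$ in the treatment probability.

### 3.1. The Most Significant Policies

Define
$$\Lambda_n(x)=\log\frac{m_n(x)}{p_n(x\mid0)}=\log\int e^{(\vartheta x-\vartheta^2/2)/\sigma_n^2}\,H_n(d\vartheta).$$
This function is convex, and $\Lambda_n'(x)=\mathbb E[\theta_n\mid X_n=x]/\sigma_n^2$ by Tweedie's formula (Efron 2011). Let $q_\alpha$ be the upper $\alpha$-quantile of $\sum_n\Lambda_n(X_n)$ when $\theta=0$, and let $I$ denote mutual information.

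**Theorem 1.**

*(a) The maximal evidence is*
$$G_{\max}:=\max_\lambda G(\lambda)=\sum_n\mathbb E[\Lambda_n(X_n)]=\frac12\sum_n\frac{\mathbb E[\theta_n^2]}{\sigma_n^2}-\sum_nI(\theta_n;X_n).$$

*(b) We have $G(\lambda)=G_{\max}$ if and only if some $b\ge0$ and some rule with $T(a)\ge\lambda$ satisfy*
$$\mathbb E\exp\big\{\vartheta\big(X_n/\sigma_n^2-b\,a_n(X_n)\big)\big\}\le e^{\vartheta^2/(2\sigma_n^2)}\qquad\text{for all }n\text{ and }\vartheta\in[-1,1].\tag{5}$$

*(c) Let $b=2/\min_n\sigma_n^2$. The procedure that follows $a_n=\Lambda_n'/b$ and certifies when $\sum_n\Lambda_n(X_n)\ge q_\alpha$ is valid at level $\alpha$. For every $N$ and $\alpha$, it maximizes $\mathbb P(\text{certify})$ among valid procedures.*

For known effects, BBM's best squared $z$-score is $\sum_n\theta_n^2/\sigma_n^2$. Part (a) therefore identifies the mutual information as the exact cost of not knowing the effects.

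### 3.2. Structure of the Pareto Frontier

Suppose now that each $H_n$ is symmetric about zero. Then $\Lambda_n$ is even, so the *plug-in policy*, which treats unit $n$ exactly when $X_n>0$, attains $\lambda_{\max}$. There is no tradeoff precisely when $G(\lambda_{\max})=G_{\max}$.

**Theorem 2.** *Let each $H_n$ be symmetric and supported on $[-r_n,r_n]$.*

*(a) If $\max_n(r_n/\sigma_n^2)\cdot\max_n\sigma_n\le\sqrt{2\log2}$, then $G(\lambda_{\max})=G_{\max}$. This value is attained by the plug-in policy with scores $g_n=\Lambda_n$.*

*(b) If $\operatorname{Var}(|X_n|)>\sigma_n^2$ under $\mathbb P$ for some $n$, then $G(\lambda_{\max})<G_{\max}$.*

With a common standard error $\sigma$, part (a) applies whenever all $r_n\le1.17\sigma$. By comparison, BBM's frontier has a strict tradeoff as soon as two units have different nonzero values of $|\theta_n|/\sigma_n^2$. Part (b) shows that the tradeoff returns when, for example, a prior mixes null effects with sufficiently strong ones.

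The threshold $\log(1/\alpha)$ is conservative at conventional levels. For weak effects, the plug-in policy can use almost the optimal threshold of Theorem 1(c).

**Proposition 3.** *Let $\sigma_n=1$, let each $H_n$ be symmetric on $[-h,h]$, and let $0<\delta<\alpha$. It is valid at level $\alpha$ to certify the plug-in policy when*
$$\sum_n\Lambda_n(X_n)\ge q_{\alpha-\delta}+h^2\big(1+5\log(1/\alpha)\big)/\sqrt\delta .$$

The last term does not depend on $N$, and it vanishes as $h\to0$.

### 3.3. Discussion

**The cost of sample splitting.** Let $\sigma_n=1$, and let $\theta_n=\pm h$ with equal probability. Training on a fraction $f$ of the sample produces independent estimates $X_n'\sim\mathcal N(\theta_n,1/f)$ for training and $X_n''\sim\mathcal N(\theta_n,1/(1-f))$ for testing. Consider any policy $a\ne0$ chosen from $X'$.

Its expected improvement is at most $\frac h2(2\Phi(h\sqrt f)-1)$, while $\lambda_{\max}=\frac h2(2\Phi(h)-1)$. The ratio tends to $\sqrt f$ as $h\to0$.

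Its expected $z$-score is $\sqrt{1-f}\,\mathbb E[\theta\cdot a/\|a\|]$. The posterior mean of $\theta_n$ given $X'$ is $h\tanh(fhX_n')$, which has second moment at most $fh^4(1+h^2)$. By Cauchy–Schwarz, the expected $z$-score is at most $h^2\sqrt{Nf(1-f)(1+h^2)}$.

For large $G$, the level $e^{-G}$ corresponds to a $z$-score of $(1+o(1))\sqrt{2G}$. Since $I(\theta_n;X_n)\le\frac12\log(1+h^2)$, Theorem 1 gives
$$\sqrt{2G_{\max}}\ge\sqrt{N\big(h^2-\log(1+h^2)\big)}\sim h^2\sqrt{N/2}.$$
As $h\to0$, splitting thus keeps at most a fraction $\sqrt{2f(1-f)}$ of the attainable $z$-score. A 70/30 split keeps at most 84% of the improvement and 65% of the $z$-score. By Theorem 2(a), both losses can be avoided simultaneously.

## 4. Multiple Treatment Setting

We return to the general model of Section 2, with any number of treatments and no normality assumption. We show that $G$ is the frontier (Section 4.1), describe its structure (Section 4.2), and recover BBM's frontier (Section 4.3).

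### 4.1. Characterization of the Pareto Frontier

**Theorem 3.** *Suppose Assumption 1 holds. Let $\lambda\in(0,\lambda_{\max}]$ and $\beta\in(0,1)$, and suppose that $\varepsilon:=2/\sqrt{\beta N}\le\lambda/2$.*

*(a) The procedure given by the optimal certificate of Proposition 2 is valid at level $\alpha$. It has power at least $1-\beta$ at $\lambda-\varepsilon$ whenever*
$$\log\frac1\alpha\le G(\lambda)-\frac{4L}{\lambda}\sqrt{\frac N\beta}.$$

*(b) If any procedure is valid at level $\alpha$ and has power at least $\beta$ at $\lambda+\varepsilon$, then*
$$\log\frac1\alpha\le G(\lambda)+\frac{14L}{\lambda}\sqrt{\frac N\beta}+\log\frac3\beta .$$

For units with a common model and prior, $G(\lambda)$ is proportional to $N$ (see Section 5.1). Theorem 3 then gives the frontier with its exact leading constant, and the best attainable power falls from nearly one to nearly zero across it. Part (b) applies to every valid implementation of sample splitting, cross-fitting, doubly robust estimation, or simultaneous inference.

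### 4.2. Structure of the Frontier and Its Policies

**Proposition 4.** *$G$ is nonincreasing. If $0<G(\lambda)<\sup G$, then $G(\lambda')<G(\lambda)$ for all $\lambda'\in(\lambda,\lambda_{\max}]$.*

Thus $G$ is constant on an initial interval, possibly empty, and then strictly decreasing for as long as it is positive. This is the shape BBM found, but Theorem 2 shows that uncertainty can extend the constant part all the way to $\lambda_{\max}$.

**Proposition 5.** *Suppose $G(\lambda)>0$, and take $\varepsilon=0$ in Proposition 2. There is $w\in[0,1]$ such that, for every $n$ and almost every $x$, the distribution $\pi_n^o+d_n(x)$ is supported on the treatments maximizing $w\tilde\mu_{n,t}(x)+(1-w)\bar\mu_{n,t}(x)$.*

A frontier policy is therefore greedy for a weighted average of the skeptic's and the decision-maker's beliefs. It randomizes only among treatments that tie under this average.

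### 4.3. Known Outcome Distributions

BBM treat the IPW estimator as normal with known variance. In our notation, $X_n\sim\mathcal N(\theta_n,\Sigma_n)$ is the vector of IPW estimates for unit $n$, $\mu_n(\theta_n)=\theta_n$, and $H_n$ is a point mass at the true mean vector $\theta_n^0$. With positive outcome variances $\sigma_{n,t}^2$, the choice
$$\Sigma_n=\operatorname{diag}\left(\frac{(\theta_{n,t}^0)^2+\sigma_{n,t}^2}{\pi_{n,t}^o}\right)-\theta_n^0(\theta_n^0)^\top$$
makes $s^2(\pi)=N^{-2}\sum_n(\pi_n-\pi_n^o)^\top\Sigma_n(\pi_n-\pi_n^o)$ their variance formula. Their frontier consists of the undominated points on the graph of
$$Z(\lambda)=\max\{\tau_{\theta^0}(\pi)/s(\pi):\tau_{\theta^0}(\pi)\ge\lambda\}.$$

The next result needs neither compactness nor the scaling convention, so we take $\Theta_n=\mathbb R^{K+1}$. The proof also works for any sufficiently large compact parameter sets.

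**Proposition 6.** *For any positive definite $\Sigma_n$ and $\lambda\in(0,\lambda_{\max}]$, we have $G(\lambda)=Z(\lambda)^2/2$. For every $\alpha$, the largest power at $\lambda$ of any valid procedure is exactly $\Phi\big(Z(\lambda)-\Phi^{-1}(1-\alpha)\big)$.*

So (2) contains BBM's frontier as a special case. When $Z(\lambda)^2$ is of order $N$, the power in Proposition 6 moves from $1-\beta$ to $\beta$ over a range of $\log(1/\alpha)$ of order $\sqrt N$, for fixed $\beta<1/2$. This is the order of the error terms in Theorem 3.

## 5. Integration into a Policy Optimization Pipeline

Two practical issues remain: the prior is usually unknown, and treatments may have limited capacity.

### 5.1. Estimating the Frontier

Suppose all units share a model and a baseline, and the $\theta_n$ are drawn independently from an unknown $H$. Let $\gamma_H(\lambda)$ be the value of (2) for one unit. Averaging the functions $d_n$ and $g_n$ over $n$ preserves (1), by convexity of the exponential. Hence $G(\lambda)=N\gamma_H(\lambda)$.

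We use the empirical Bayes approach of Robbins (1956). Assume that an estimator $\hat H_k$ based on $k$ units converges weakly to $H$ in probability, for every $H$. In the normal model, the nonparametric maximum likelihood estimator has this property (Kiefer and Wolfowitz 1956). By rounding, we may assume that $\hat H_k$ takes countably many values. Given $0<\delta<\lambda$, proceed as follows:

1. Compute $\hat H_k$ from the first $k=\lfloor\sqrt N\rfloor$ units, and leave those units at the baseline.
2. Compute the optimal one-unit certificate of Proposition 2 for the prior $\hat H_k$ and the target $\lambda-\delta$. If this target is infeasible, do not certify.
3. Apply the rule to the other units, and certify if their scores sum to at least $\log(1/\alpha)$.

**Theorem 4.** *This procedure is valid at level $\alpha$ for every $N$. For every $H$ with $\lambda_{\max}\ge\lambda$, if $\log(1/\alpha)\le N(\gamma_H(\lambda)-\delta)$, then its power at $\lambda-2\delta$ tends to one as $N\to\infty$.*

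Since $\delta$ is arbitrary, not knowing the prior costs nothing to first order. Only a vanishing fraction of the units is set aside.

### 5.2. Resource Constraints

For $j\in[J]$, let $c_j(\pi)=N^{-1}\sum_nc_{n,j}\cdot(\pi_n-\pi_n^o)$ be the additional use of resource $j$, where $c_{n,j}\in[0,1]^{K+1}$ is known. Add the constraints $\mathbb E[c_j(\hat\pi)]\le k_j$ to (2), and suppose that it remains feasible.

**Corollary 1.** *Theorem 3 holds for the constrained program with two changes. In (a), the event defining power also includes $c_j(\hat\pi)\le k_j+\varepsilon$ for all $j$, and it has probability at least $1-(J+2)\beta/4$. In (b), the event defining power also includes $c_j(\hat\pi)\le k_j-\varepsilon$ for all $j$.*

## 6. Conclusion

We have characterized the tradeoff between improvement and significance when outcome distributions are unknown and any valid procedure may be used. One convex program gives both an optimal procedure and the alternatives that prevent others from doing better. Its solution agrees with BBM's when the means are known and estimates are normal. When effects are weak, it shows that the tradeoff can come entirely from the method of evaluation.

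The results have limits. Theorem 3 is sharp when $G(\lambda)$ is large compared with $\sqrt N$, which corresponds to small $\alpha$. Our exact results at conventional levels are for normal models. The upper bound needs priors that are independent across units, although validity does not. Finally, (2) need not have a closed form, and we have not studied its numerical solution or its performance on field data.

## Appendix A. Proofs

We omit the argument $X_n$ when it is clear. We use the following form of Sion's (1958) theorem. Let $U$ and $V$ be compact convex subsets of topological vector spaces. A real function on $U\times V$ has a saddle point if it is concave and upper semicontinuous on $U$, and convex and lower semicontinuous on $V$.

### Proof of Proposition 2

*Step 1: A saddle point.* Let $B=3L/\lambda$ and
$$U=\{(b,bd):0\le b\le B,\ d\text{ is a rule with }T(d)\ge\lambda\}.$$
This is a bounded convex subset of $\mathbb R\times\prod_nL^2(m_n;\mathbb R^{K+1})$. It is also closed: along a convergent sequence, either $b\to0$ and the limit is $(0,0)$, or the rules themselves converge. Hence $U$ is weakly compact. Let $V$ be the weakly compact set of tuples $\nu=(\nu_n)$ of probability measures on the $\Theta_n$.

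Define $g_n$ by (3), which depends on $(b,d)$ only through $bd$, and set
$$F(b,bd;\nu)=N\varepsilon b+\sum_n\mathbb E[g_n].$$
By Hölder's inequality, $F$ is concave on $U$. It is norm continuous there because each $\mu_n$ is bounded, so it is weakly upper semicontinuous. It is convex on $V$, and continuous there by dominated convergence, since $|g_n|\le\ell_n+B$. Fix a saddle point $(b,bd;\nu)$. If $b=0$, let $d$ be any rule with $T(d)\ge\lambda$.

*Step 2: It is a certificate.* Fix $n$ and $\vartheta$, and let
$$R=\frac{p_n(X_n\mid\vartheta)}{m_n(X_n)}\,e^{g_n-b\mu_n(\vartheta)\cdot d_n}.$$
Replacing $\nu_n$ by $(1-s)\nu_n+s\delta_\vartheta$ cannot decrease $F$. Thus $\mathbb E[s^{-1}\log(1+s(R-1))]\le0$. For $s\le1/2$, the integrand is at least $-2\log2$, and it increases to $R-1$ as $s\downarrow0$. Monotone convergence gives $\mathbb E[R]\le1$, which is (1).

*Step 3: The bound on $b$.* The coordinates of $d_n$ sum to zero, so $\mu_n(\vartheta^-)\cdot d_n=-\mu_n(\vartheta)\cdot d_n$. Write (1) at $\vartheta^-$ as an expectation under $\vartheta$, and apply Jensen's inequality:
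$$\mathbb E_\vartheta[g_n+b\mu_n(\vartheta)\cdot d_n]\le\mathbb E_\vartheta\log\frac{p_n(X_n\mid\vartheta)}{p_n(X_n\mid\vartheta^-)}\le L.$$
Averaging over $H_n$ and summing gives $\sum_n\mathbb E[g_n]\le N(L-b\lambda)$. The saddle value is at least $F(0,0;\nu)$, which is a sum of relative entropies and so is nonnegative. Therefore $0\le N(L-b(\lambda-\varepsilon))$, and $b\le L/(\lambda-\varepsilon)<B$.

*Step 4: Condition (4).* Let $T(d')\ge\lambda$. For small $s>0$, the point $(b+s,bd+sd')$ lies in $U$. The derivative of $F$ along this path at $s=0$ is $N(\varepsilon+\tilde T(d'))$. We may differentiate under the expectation because the derivative of each $g_n$ is bounded by one. This derivative is nonpositive, which proves the first part of (4). If $b>0$ and $d'=d$, small negative $s$ is also allowed, so the derivative is zero.

*Step 5: Optimality.* Draw $\theta_n'\sim\rho_n(\cdot\mid X_n)$, and define
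$$W_n=g_n(X_n)-b\,\mu_n(\theta_n')\cdot d_n(X_n).$$
By (3), the law of $(\theta_n',X_n)$ has density $e^{W_n}$ with respect to $Q_n(d\vartheta,dx)=\nu_n(d\vartheta)p_n(x\mid\vartheta)\,dx$. By (4),
$$\sum_n\mathbb E[W_n]=\sum_n\mathbb E[g_n]+N\varepsilon b.\tag{6}$$
Let $(b',d',g')$ be any certificate with $T(d')\ge\lambda$. Integrating its constraint (1) against $\nu_n$ gives $\mathbb E\exp\{g_n'-b'\mu_n(\theta_n')\cdot d_n'-W_n\}\le1$. Jensen's inequality and (4) yield
$$\sum_n\mathbb E[g_n']\le\sum_n\mathbb E[W_n]+b'N\tilde T(d')\le\sum_n\mathbb E[W_n].$$
For $\varepsilon=0$, the right side equals $\sum_n\mathbb E[g_n]$ by (6). ∎

### Proof of Theorem 1

Constraint (1) at $\vartheta=0$ reads $\mathbb E[e^{g_n-\Lambda_n}]\le1$. By Jensen's inequality, $\mathbb E[g_n]\le\mathbb E[\Lambda_n]$, with equality only if $g_n=\Lambda_n$ almost everywhere. On the other hand, convexity gives
$$\Lambda_n(x)-\vartheta\Lambda_n'(x)\le\Lambda_n(x-\vartheta).\tag{7}$$
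(This step is in the spirit of Scheffé's (1953) method, which is based on a quadratic statistic.)

Take $b$ and $a_n=\Lambda_n'/b$ as in (c), so that $|a_n|\le1/2$. Since $\mathbb E_\vartheta[e^{\Lambda_n(X_n-\vartheta)}]=1$, inequality (7) shows that $(b,a,\Lambda)$ is a certificate. Its improvement is $N^{-1}\sum_n\mathbb E\big[\mathbb E[\theta_n\mid X_n]^2\big]/(b\sigma_n^2)$, which is positive because $\lambda_{\max}>0$. Hence $G_{\max}=\sum_n\mathbb E[\Lambda_n]$. The other expression in (a) follows from
$$\frac{\mathbb E[\theta_n^2]}{2\sigma_n^2}=\mathbb E\log\frac{p_n(X_n\mid\theta_n)}{p_n(X_n\mid0)}=I(\theta_n;X_n)+\mathbb E[\Lambda_n].$$

For (b), the supremum in (2) is attained by Proposition 2. So $G(\lambda)=G_{\max}$ exactly when some certificate with $T(a)\ge\lambda$ has $g=\Lambda$. Substituting $g_n=\Lambda_n$ into (1) gives (5).

For (c), some $\Lambda_n$ is analytic and nonconstant, so $\sum_n\Lambda_n(X_n)$ has no atoms. If the procedure certifies and $\tau_\theta(\hat\pi)\le0$, then (7) gives $\sum_n\Lambda_n(X_n-\theta_n)\ge q_\alpha$. This event has $\mathbb P_\theta$-probability $\alpha$, which proves validity. At $\theta=0$, all policies have zero improvement. Every valid procedure is therefore a level-$\alpha$ test of $\theta=0$, and the Neyman–Pearson lemma shows that ours is most powerful against the density $\prod_nm_n$. ∎

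### Proof of Theorem 2

Let $Y=X_n/\sigma_n$ and $c=b\sigma_n/2$. By symmetry, condition (5) for $a_n(x)=\operatorname{sign}(x)/2$ becomes
$$\mathbb E\cosh\big(v(|Y|-c)\big)\le e^{v^2/2}\qquad\text{for }|v|\le1/\sigma_n.\tag{8}$$

(a) Take $b=2\sqrt{2\log2}/\max_n\sigma_n$. Then $r_n/\sigma_n\le c\le\sqrt{2\log2}$ for each unit. After conditioning on $|\theta_n|$, we may suppose that $|Y|=|h+\xi|$, where $\xi$ is standard normal and $0\le h\le c$. Since $\mathbb E\cosh(v\xi)=e^{v^2/2}$, it suffices to prove
$$\mathbb P\big(\big||Y|-c\big|\le s\big)\ge\mathbb P(|\xi|\le s)\qquad\text{for all }s\ge0.$$

If $s\ge c$, the event on the left is $|Y|\le c+s$, which is implied by $|\xi|\le s$.

If $s<c$, the event says that $\xi$ lies in one of two disjoint intervals of radius $s$, centered at $c-h$ and $-c-h$. For any center $y$,
$$\mathbb P(|\xi-y|\le s)=e^{-y^2/2}\int_{-s}^s\phi(z)\cosh(yz)\,dz\ge e^{-y^2/2}\,\mathbb P(|\xi|\le s).$$
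It remains to show that
$$e^{-(c-h)^2/2}+e^{-(c+h)^2/2}=2e^{-(c^2+h^2)/2}\cosh(ch)\ge1.$$
The logarithm of this expression is concave in $h^2$, because $\tanh(z)/z$ is decreasing for $z>0$. So it suffices to check the endpoints. At $h=0$ the value is $2e^{-c^2/2}\ge1$, and at $h=c$ it is $1+e^{-2c^2}$. This proves (8), and Theorem 1(b) applies.

(b) The hypothesis rules out $H_n=\delta_0$, so $\Lambda_n$ is even and strictly convex. Every rule attaining $\lambda_{\max}$ therefore has $a_n(x)=\operatorname{sign}(x)/2$ almost everywhere. If $G(\lambda_{\max})=G_{\max}$, then (8) holds for some $c$. Letting $v\to0$ gives $\operatorname{Var}(|Y|)\le\mathbb E(|Y|-c)^2\le1$, a contradiction. ∎

### Proof of Proposition 3

Fix $\theta\in[-1,1]^N$, and let $R^2=5\log(1/\alpha)$.

Suppose first that $\|\theta\|\ge R$. The variable $\theta_n\operatorname{sign}(X_n)$ is bounded in absolute value by $|\theta_n|$. Its mean is $|\theta_n|(2\Phi(|\theta_n|)-1)\ge0.68\,\theta_n^2$, by concavity of $\Phi$ on $[0,1]$. Hoeffding's inequality gives
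$$\mathbb P_\theta(\tau_\theta(\hat\pi)\le0)\le e^{-0.68^2\|\theta\|^2/2}\le\alpha.$$

Now suppose that $\|\theta\|<R$, and let $S=\sum_n\theta_n\Lambda_n'(X_n)$. Each $\Lambda_n'$ is odd. It is also $h^2$-Lipschitz, since $\Lambda_n''$ is a posterior variance. Thus $|\mathbb E_\theta\Lambda_n'(X_n)|\le h^2|\theta_n|$ and $\operatorname{Var}_\theta\Lambda_n'(X_n)\le h^4$. It follows that $\mathbb E_\theta[S^2]\le h^4(R^4+R^2)$, so $S\ge h^2(1+R^2)/\sqrt\delta$ with probability at most $\delta$. Outside that event, certification and (7) imply $\sum_n\Lambda_n(X_n-\theta_n)\ge q_{\alpha-\delta}$, which has probability $\alpha-\delta$. ∎

### Proof of Theorem 3

(a) Validity is Proposition 1. The optimal certificate has $b\le L/\lambda$, so $\mathbb E[g_n^2]\le(L+b)^2\le4L^2/\lambda^2$. By Chebyshev's inequality, $\sum_ng_n<G(\lambda)-(4L/\lambda)\sqrt{N/\beta}$ with probability at most $\beta/4$. The improvement $\tau_\theta(\hat\pi)$ has mean at least $\lambda$ and variance at most $1/N$. So it is below $\lambda-\varepsilon$ with probability at most $\beta/4$. A union bound completes the proof.

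(b) Apply Proposition 2 with the given $\varepsilon$. Draw $\theta$ from the prior and $X$ from $\mathbb P_\theta$, and run the procedure. Given $X$, draw $\theta_n'\sim\rho_n(\cdot\mid X_n)$ independently across units and independently of $\theta$ and the seed. We show that a policy that performs well under $\theta$ usually has negative improvement under $\theta'$, and then we change measure.

*Step 1: Separation.* The pairs $(\tilde T(d'),T(d'))$, over all rules $d'$, form a convex subset of $\mathbb R^2$. By (4), it is disjoint from the open quadrant $\{(y,z):y>-\varepsilon,\ z>\lambda\}$. A separating line gives $w\in[0,1]$ such that
$$w\tilde T(d')+(1-w)T(d')\le-w\varepsilon+(1-w)\lambda\qquad\text{for every rule }d'.\tag{9}$$
Define
$$\xi_n=w\mu_n(\theta_n')+(1-w)\mu_n(\theta_n),\qquad\bar\xi_n=\mathbb E[\xi_n\mid X_n],\qquad h_n=\max_{\pi_n\in\Delta^K}\bar\xi_n\cdot(\pi_n-\pi_n^o).$$
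Each $h_n$ is a function of $X_n$ with values in $[0,1]$. Applying (9) to the rule that attains these maxima gives
$$\frac1N\sum_n\mathbb E[h_n]\le-w\varepsilon+(1-w)\lambda.$$

*Step 2: From rules to arbitrary procedures.* Let
$$D=\sum_n(\xi_n-\bar\xi_n)\cdot(\hat\pi_n-\pi_n^o)+\sum_n(h_n-\mathbb E[h_n]).$$
However $\hat\pi$ is chosen, $\bar\xi_n\cdot(\hat\pi_n-\pi_n^o)\le h_n$. Therefore
$$w\tau_{\theta'}(\hat\pi)+(1-w)\tau_\theta(\hat\pi)\le-w\varepsilon+(1-w)\lambda+D/N.\tag{10}$$

Given $X$ and the seed, $\hat\pi$ is fixed and the pairs $(\theta_n,\theta_n')$ are independent across units. The first sum in $D$ then has independent centered terms, each with variance at most one. The second sum is a centered function of $X$ with variance at most $N/4$. Hence $\mathbb E[D^2]\le5N/4$, and $\mathbb P(D\ge N\varepsilon)\le5\beta/16$.

When $D<N\varepsilon$, the right side of (10) is strictly less than $(1-w)(\lambda+\varepsilon)$. If also $\tau_\theta(\hat\pi)\ge\lambda+\varepsilon$, then $w\tau_{\theta'}(\hat\pi)<0$, so $\tau_{\theta'}(\hat\pi)<0$. The assumption on power now gives
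$$\mathbb P\big(\text{certify},\ \tau_{\theta'}(\hat\pi)\le0\big)\ge11\beta/16.$$

*Step 3: Change of measure.* Take $W_n$ and $Q_n$ from Step 5 of the proof of Proposition 2. We have $b\le2L/\lambda$, and the certificate is feasible for (2). So (6) gives
$$\sum_n\mathbb E[W_n]\le G(\lambda)+(4L/\lambda)\sqrt{N/\beta}.$$
The $W_n$ are independent, and $|W_n|\le\ell_n+2b$ implies $\mathbb E[W_n^2]\le25L^2/\lambda^2$. Set $A=G(\lambda)+(14L/\lambda)\sqrt{N/\beta}$. By Chebyshev's inequality, $\mathbb P(\sum_nW_n>A)\le\beta/4$. Thus the event
$$E=\Big\{\text{certify},\ \tau_{\theta'}(\hat\pi)\le0,\ \sum_nW_n\le A\Big\}$$
has probability at least $7\beta/16\ge\beta/3$.

This event depends only on $\theta'$, $X$, and the seed. Let $Q$ be the product of the $Q_n$ and the law of the seed. Under $Q$, the data are generated by the parameter $\theta'$, so validity gives $Q(E)\le\alpha$. Consequently,
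$$\alpha\ge Q(E)=\mathbb E\big[\mathbf 1_E\,e^{-\sum_nW_n}\big]\ge\frac\beta3\,e^{-A}.$$
Taking logarithms proves (b). ∎

### Proof of Proposition 4

The feasible set of (2) shrinks as $\lambda$ grows, so $G$ is nonincreasing. For strictness, we may assume $G(\lambda')>0$. Choose $\lambda_1<\lambda$ with $G(\lambda_1)>G(\lambda)\ge G(\lambda')$, and take optimal certificates at $\lambda_1$ and $\lambda'$. Their multipliers $b_1$ and $b'$ are positive, because $b=0$ in (1) forces $\mathbb E[g_n]\le0$.

Mix the two certificates in the variables $(b,bd,g)$, with weight $s\in(0,1)$ on the first. The result is a certificate with evidence greater than $G(\lambda')$. Its improvement is at least
$$\frac{sb_1\lambda_1+(1-s)b'\lambda'}{sb_1+(1-s)b'},$$
which exceeds $\lambda$ for small $s$. Hence $G(\lambda)>G(\lambda')$. ∎

### Proof of Proposition 5

The derivation of (9) also applies when $\varepsilon=0$. Since $G(\lambda)>0$, we have $b>0$, so $\tilde T(d)=0$ by (4). Together with $T(d)\ge\lambda$, this shows that $d$ attains equality in (9). It therefore maximizes $w\tilde T+(1-w)T$ over all rules, which requires it to maximize the integrand almost everywhere. ∎

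### Proof of Proposition 6

Let $\Sigma$ be block diagonal with blocks $\Sigma_n$. Let $C$ be the cone generated by the polytope $\{\pi-\pi^o:\tau_{\theta^0}(\pi)\ge\lambda\}$. This cone is closed and convex. Let $u$ maximize $\theta^0\cdot u-u^\top\Sigma u/2$ over $C$.

Maximizing along each ray shows that $u=b(\pi^*-\pi^o)$, where $b>0$ and $\pi^*$ attains $Z(\lambda)$. It also shows that $\theta^0\cdot u=u^\top\Sigma u=Z(\lambda)^2$. Set $\theta^*=\theta^0-\Sigma u$. The first-order condition gives $\theta^*\cdot v\le0$ for all $v\in C$.

Thus every policy with improvement at least $\lambda$ under $\theta^0$ has nonpositive improvement under $\theta^*$. For a valid procedure, the event $\{\text{certify},\ \tau_{\theta^0}(\hat\pi)\ge\lambda\}$ has $\mathbb P_{\theta^*}$-probability at most $\alpha$. The Mahalanobis distance between $\theta^0$ and $\theta^*$ is $Z(\lambda)$, so the Neyman–Pearson lemma gives the stated bound on power. The one-sided $z$-test of the fixed policy $\pi^*$ attains it.

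The constant rule $\pi^*-\pi^o$, with multiplier $b$ and scores $g_n(x)=u_n\cdot x-u_n^\top\Sigma_nu_n/2$, satisfies (1) with equality. Its evidence is $Z(\lambda)^2/2$. Conversely, let $(b',d',g')$ be feasible for (2). Constraint (1) at $\theta^*$ and Jensen's inequality under $\theta^0$ give
$$\sum_n\mathbb E[g_n']\le Z(\lambda)^2/2+b'\,\theta^*\cdot\mathbb E[d'].$$
The last term is nonpositive because $\mathbb E[d']\in C$. ∎

### Proof of Theorem 4

Validity follows from Proposition 1, applied conditionally on the first $k$ units.

Let $B'=L/(\lambda-\delta)$, and let $\mathcal C$ be the set of one-unit certificates with $|g|\le\ell+B'$. This set does not depend on the prior. By Proposition 2, it contains the optimal certificate for every prior and every feasible target of at least $\lambda-\delta$. For a certificate in $\mathcal C$, Cauchy–Schwarz gives
$$|\mathbb E_\vartheta[g]-\mathbb E_{\vartheta'}[g]|\le\sqrt2\,(L+B')\,\|p(\cdot\mid\vartheta)-p(\cdot\mid\vartheta')\|_1^{1/2}.$$
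By Scheffé's lemma, the right side tends to zero as $\vartheta'\to\vartheta$. The functions $\vartheta\mapsto\mathbb E_\vartheta[g]$ are therefore uniformly bounded and equicontinuous over $\mathcal C$. The same holds for $\vartheta\mapsto\mu(\vartheta)\cdot\mathbb E_\vartheta[d]$, since $d$ is bounded and $\mu$ is continuous. By the Arzelà–Ascoli theorem, evidence and improvement under $\hat H_k$ converge in probability to their values under $H$, uniformly over $\mathcal C$.

With probability tending to one, the optimal certificate for $(H,\lambda)$ is thus feasible for $(\hat H_k,\lambda-\delta)$. The selected certificate consequently has, under $H$, evidence at least $\gamma_H(\lambda)-o_P(1)$ and improvement at least $\lambda-\delta-o_P(1)$. Conditional on the first $k$ units, the remaining scores and improvements are independent across units, with uniformly bounded variances. Chebyshev's inequality and $k/N\to0$ give the claim. ∎

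### Proof of Corollary 1

The constrained rules form a nonempty closed convex set. So Proposition 2 holds with the same proof, with (4) restricted to those rules. In (a), Chebyshev's inequality bounds the probability of each event $c_j(\hat\pi)>k_j+\varepsilon$ by $\beta/4$.

For (b), consider the set of vectors $(\tilde T,T,-\mathbb E[c_1],\dots,-\mathbb E[c_J])$ over all rules. Separate it from the open orthant above $(-\varepsilon,\lambda,-k_1,\dots,-k_J)$. This gives nonnegative weights $w,w_0,\dots,w_J$ that sum to one. Repeat Step 2 of the proof of Theorem 3(b) with
$$\xi_n=w\mu_n(\theta_n')+w_0\mu_n(\theta_n)-\sum_{j=1}^Jw_jc_{n,j}.$$
The coordinates of $\xi_n$ still differ by at most one, so the bound on $D$ is unchanged. When $D<N\varepsilon$, we obtain
$$w\tau_{\theta'}(\hat\pi)+w_0\tau_\theta(\hat\pi)-\sum_{j=1}^Jw_jc_j(\hat\pi)<w_0(\lambda+\varepsilon)-\sum_{j=1}^Jw_j(k_j-\varepsilon).$$
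On the event defining power, this again forces $\tau_{\theta'}(\hat\pi)<0$. Step 3 applies without change. ∎
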